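# Separable minimization over sparse symmetric sets: a tight trade-off between sparsity and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** The Euclidean projection onto the $s$-sparse vectors of a symmetric convex set reduces to sorting and at most $s+1$ convex problems. This reduction fails when the coordinates carry different weights, as they do in diagonal quasi-Newton models. We determine what replaces it. For every separable convex piecewise quadratic objective and every $e\ge46$, we construct a list of $2^{O(s/e)}$ times polynomially many supports, each of size at most $s+e$. For every symmetric convex set, one of these supports carries a feasible point that is at least as good as the global $s$-sparse optimum. No condition number enters. The exponent is optimal: for a diagonal quadratic, $2^{\Omega(s/e)}$ queries are necessary, even to an oracle that minimizes arbitrary convex functions over the set. For explicit polytopes, the problem is NP-hard with $e=s^{1-\alpha}$. Finally, we treat nonseparable objectives that have condition number $\kappa$ after a diagonal scaling and the removal of $r$ directions. Over any compact symmetric set, $(\kappa+\epsilon)s+2r+O(1/\epsilon)$ nonzeros suffice to reach the $s$-sparse optimal value to any accuracy.

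**Keywords** Sparse optimization · symmetric sets · diagonal quasi-Newton model · majorization · global optimality · oracle complexity

**AMS Subject Classification:** 90C26; 90C60; 68W25.

## 1 Introduction

Sparse models often come with a constraint that treats all variables alike, such as a budget, a norm bound, or a limit on the sum of the largest positions in a portfolio. Such constraints define **symmetric sets**. Their algorithmic theory rests on one fact: the sparse point of a symmetric set that is nearest to a given vector is ordered like that vector, so its support can be found by sorting.

This fact is specific to the Euclidean distance. If the variables have different curvatures, then a rescaling that makes the objective isotropic destroys the symmetry of the set. Separable objectives and symmetric constraints are each easy to combine with sparsity. We ask how hard it is to have both.

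### 1.1 Problem Definition

We study the problem

$$f^*:=\inf_{x\in C\cap C_s}f(x),\qquad C_s:=\{x\in\mathbb R^n\mid\|x\|_0\le s\},\tag{P}$$

where $f$ is convex, $C$ is closed, convex and invariant under coordinate permutations, $1\le s<n$, and $f^*$ is finite. For an integer $e\ge0$, an **$e$-relaxed solution with tolerance $\delta$** is a point

$$x\in C\cap C_{s+e}\quad\text{with}\quad f(x)\le f^*+\delta .$$

Only the cardinality bound is relaxed. Membership in $C$ is exact.

Our starting point is the quasi-Newton penalty decomposition method of Mousavi, Kimiaei, Babaie-Kafaki and Kungurtsev [20]. Its subproblem is

$$\min_{x\in\mathbb R^n,\;y\in C\cap C_s}\ \nabla f(z)^T(x-z)+\tfrac12(x-z)^TH(x-z)+\tfrac\rho2\|x-y\|^2,$$

with $H=\operatorname{diag}(h_i)\succ0$. Eliminating $x$ leaves, up to a constant, the weighted projection

$$\min_{y\in C\cap C_s}\ \frac12\sum_{i=1}^n\frac{\rho h_i}{\rho+h_i}(y_i-a_i)^2,\qquad a:=z-H^{-1}\nabla f(z).\tag{1}$$

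Up to scaling and a constant, every strongly convex diagonal quadratic arises in this way. In [20] the subproblem is described as NP-hard and is handled by alternating minimization.

### 1.2 Related Work

**Sparse projections.** Kyrillidis et al. [14] computed the Euclidean sparse projection onto the simplex. Beck and Hallak [4] showed that $s+1$ supports, chosen without looking at $C$, suffice for every symmetric set. **Penalty decomposition methods** [17,20] use sparse projections as building blocks, and their guarantees concern stationarity.

**Global guarantees with relaxed sparsity** depend on a restricted condition number $\kappa$. For $C=\mathbb R^n$, hard thresholding needs $O(\kappa^2s)$ nonzeros [11], and modified methods need $O(\kappa s)$ [3,16]. Lin, Mirrokni and Woodruff [15] rule out sublinear powers of $\kappa$ under a small-set expansion hypothesis. For support-preserving sets, which include symmetric norm balls but not the simplex, de Vazelhes, Yuan and Gu [7] approach $(1+2\rho)f^*$ with $O(\kappa^2s/\rho^2)$ nonzeros when $f\ge0$. For problem (1), this bound grows with the spread of the weights.

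**Convex relaxations.** Askari, d'Aspremont and El Ghaoui [2] round the perspective relaxation [10] of ridge-regularized problems of rank $r$ to $s+r+2$ nonzeros; see also [21]. This argument pays one nonzero for each coupling constraint, so it gives no useful bound for a general symmetric set. Kim, Tawarmalani and Richard [13] describe convex hulls of permutation-invariant sets by majorization. Section 6 uses both ideas.

**Combinatorial optimization with symmetric norms.** Guessing order statistics of an optimal solution is an established tool there [5]; see [1] for recent work on norm budgets. We use such guesses in Section 6. The batches of Section 3 are related to linear grouping in bin packing [9], and the midpoint argument of Section 5 is related to the hiding sets of [12].

We know of no earlier method that, for every symmetric $C$ and arbitrary weights, matches the optimum of (1) with $O(s)$ nonzeros and polynomially many convex subproblems.

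### 1.3 Main Contributions

#### 1.3.1 One List of Supports for All Symmetric Sets

Theorem 1 extends the result of Beck and Hallak to separable convex objectives. If $f$ consists of $N$ quadratic pieces and $e\ge46$, then an $e$-relaxed solution with tolerance zero is found by solving

$$2^{O(s/e)}N^{O(1)}$$

convex problems on prescribed supports. The supports depend only on $f$, $s$ and $e$. The bound on their number is independent of the coefficients of $f$.

#### 1.3.2 Matching Lower Bounds

Theorem 2 shows, without any complexity assumption, that $2^{\Omega(s/e)}$ convex subproblems are necessary for (1). Hence, when $2s\le n\le s^{O(1)}$, **polynomially many subproblems suffice if and only if $e=\Omega(s/\log s)$.** For explicit polytopes, Theorem 3 proves NP-hardness with $e=s^{1-\alpha}$, and optimality of the exponent under Gap-ETH.

#### 1.3.3 Nonseparable Objectives

Theorem 4 gives sparsity $(\kappa+\epsilon)s+2r+O(1/\epsilon)$. Here $\kappa$ is measured in any diagonal metric, on a subspace of codimension $r$. Thus diagonal preconditioning keeps its benefit under symmetric constraints. For a factor model, whose Hessian is diagonal plus positive semidefinite of rank $r$, one has $\kappa=1$.

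### 1.4 Paper Organization

Section 2 collects facts on majorization. Section 3 describes the list of supports, and Section 4 analyzes it. Section 5 proves the lower bounds, Section 6 treats nonseparable objectives, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation and Symmetric Sets

We write $[n]:=\{1,\dots,n\}$ and $I_1(x):=\{i\mid x_i\ne0\}$. The vector $x^\downarrow$ is the nonincreasing rearrangement of $x$, the vectors $x^+,x^-\ge0$ are its positive and negative parts, and $\mathbf 1$ is the vector of ones.

Following [4], a closed convex set is **type-1 symmetric** if it is invariant under permutations, and **type-2 symmetric** if it is also invariant under sign changes of coordinates. "Symmetric" means type-1.

We often use the following fact. If $\phi$ is convex and $\phi(0)=0$, then $\phi(v)/v$ is nondecreasing for $v>0$. For concave $\phi$ it is nonincreasing.

### 2.2 Majorization

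We write $x\prec y$ if $x$ is a convex combination of permutations of $y$. In that case $\mathbf 1^Tx=\mathbf 1^Ty$, and every symmetric set containing $y$ contains $x$. The following facts are classical [19].

- **(M1)** $x\prec y$ if and only if $\sum_i\phi(x_i)\le\sum_i\phi(y_i)$ for all convex $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$.
- **(M2)** For $x,y\ge0$ with equal sums, $x\prec y$ if and only if $\sum_i\min(x_i,t)\ge\sum_i\min(y_i,t)$ for all $t\ge0$.
- **(M3)** If $x$ and $y$ have equal sums and, for some $\theta$, every $x_i$ lies between $y_i$ and $\theta$, then $x\prec y$.
- **(M4)** $x+y\prec x^\downarrow+y^\downarrow$.

Fact (M3) follows from (M1) by subtracting from $\phi$ a supporting line at $\theta$.

### 2.3 Assumptions on the Objective

**Assumption 1 (Separability)** *We have $f(x)=\sum_if_i(x_i)$. Each $f_i$ is convex and continuous on a closed, possibly unbounded interval containing $0$, equals $+\infty$ elsewhere, and satisfies $f_i(0)=0$.*

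This allows individual bounds on the variables. The next assumption is used only to count and compute supports.

**Assumption 2 (Finite description)** *Each $f_i$ is piecewise quadratic with rational coefficients and breakpoints. The total number of pieces is $N\ge n$.*

**Lemma 1 (Splitting by sign)** *If $x'\prec y^+$ and $x''\prec y^-$, then $x'-x''\prec y$. Under Assumption 1, also $f(x'-x'')\le f(x')+f(-x'')$.*

*Proof* Let $\phi$ be convex with $\phi(0)=0$, and let $v,w\ge0$. Since $(v-w,0)\prec(v,-w)$, we have $\phi(v-w)\le\phi(v)+\phi(-w)$. Taking $\phi=f_i$ proves the second claim. The first follows from (M1), because

$$\sum_i\phi(x_i'-x_i'')\le\sum_i\phi(x'_i)+\sum_i\phi(-x''_i)\le\sum_i\phi(y_i^+)+\sum_i\phi(-y_i^-)=\sum_i\phi(y_i).\qquad\square$$

## 3 A Support Enumeration Method

### 3.1 Main Algorithmic Aspects

By Lemma 1, it is enough to treat nonnegative vectors. Fix a sparsity level $s\ge0$ and an integer batch size $b\ge1$, and put

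$$J:=\lceil s/b\rceil+22,\qquad\text{so that}\qquad s+22b\le Jb.$$

A candidate support depends on four real parameters: a total mass $M>0$, a price $p\in\mathbb R$, a level $\Lambda\ge0$, and a scale $t>0$. They define the following objects.

(i) **Gains.** The gain of index $i$ is the concave function $g_i(v):=-f_i(v)-pv$ on $[0,M]$. Among vectors with the same sum, minimizing $f$ is the same as maximizing the total gain.

(ii) **Forced indices.** Let $F:=\{i\mid\max_{[0,M]}g_i>\Lambda\}$.

(iii) **Capacities.** For $i\notin F$, let $c_i:=\max\{v\in[0,M]\mid g_i(v)\ge0\}$. Then

$$0\le g_i(v)\le\Lambda\qquad\text{for }0\le v\le c_i.\tag{2}$$

(iv) **Keys.** Put $\gamma_i(v):=g_i(v)+\Lambda(1-v/t)$. A *label* is a pair $(k,h)\in\{0,\dots,2J\}\times[J]$. For $i\notin F$, let

$$\operatorname{key}_i(k,h):=\max\{v\mid0\le v\le\min(c_i,ht/J),\ \gamma_i(v)\ge k\Lambda/J\},$$

with $\max\emptyset=-\infty$.

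(v) **Batches.** Given a current set $T\supseteq F$, a $(k,h)$-*batch* consists of the $b$ indices outside $T$ with the largest $\operatorname{key}_i(k,h)$, or of all of them if fewer remain. Ties are always broken by index.

(vi) **Schedules.** A *schedule* is a sequence of at most $J+1$ labels along which $k$ is nondecreasing and $h$ is nonincreasing. The number of schedules is

$$\sum_{q=0}^{J+1}\binom{2J+q}{q}\binom{J-1+q}{q}=2^{O(J)}.\tag{3}$$

### 3.2 New Algorithm

> **Algorithm 1** A Candidate Support for Nonnegative Vectors
>
> **input:** $f$, $s$, $b$ with $n>s+23b$; parameters $(M,p,\Lambda,t)$; two schedules.
>
> 1. Set $T\leftarrow F$.
> 2. For each label $(k,h)$ of the first schedule, and then of the second, add a $(k,h)$-batch to $T$.
> 3. If $|T|>s+23b$, stop without output.
> 4. Add indices outside $T$ in order of nonincreasing capacity until $|T|=s+23b$.
>
> **output:** $T$

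Let $\mathcal T(f,s,b)$ be the set of all outputs as the parameters and schedules vary. It is nonempty, as a large $\Lambda$ and empty schedules show. If $n\le s+23b$, put $\mathcal T(f,s,b):=\{[n]\}$. With $\check f(x):=f(-x)$ and $b:=\lfloor e/46\rfloor$, the final list is

$$\mathfrak L(f,s,e):=\{T\cup T'\mid T\in\mathcal T(f,s',b),\ T'\in\mathcal T(\check f,s-s',b),\ 0\le s'\le s\}.$$

Each of its members has at most $s+e$ elements.

## 4 Global Optimality Analysis

The analysis balances a profit against a loss. Lemma 2 chooses $p$ and $\Lambda$ so that $22b$ extra nonzeros lower the objective by at least $11b\Lambda$. Lemma 3 moves the resulting vector onto a candidate support at a cost of at most $11b\Lambda$. Both steps respect majorization, so they preserve membership in every symmetric set.

### 4.1 Choice of the price and the level

**Lemma 2 (Profit from extra nonzeros)** *Let Assumption 1 hold. Let $y\ge0$ be nonzero and $s$-sparse with $f(y)<\infty$, let $M:=\mathbf 1^Ty$, and let $a\ge1$ be an integer with $s+a<n$. Then there are $p\in\mathbb R$, $\Lambda\ge0$ and $y'\prec y$ such that*

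$$|F\cup I_1(y')|\le s+2a,\qquad g_i(y_i')\ge0\ \text{ for all }i,\qquad f(y')\le f(y)-a\Lambda.$$

*Proof* We may assume that $y$ minimizes $f$ among its permutations. Let $S:=I_1(y)$, and let $\eta_i:=-f_i(y_i)/y_i$ for $i\in S$. Swapping $i\in S$ with $j\notin S$ shows that $f_j(y_i)\ge f_i(y_i)$. By convexity,

$$-f_j(v)\le\eta_iv\qquad\text{for }i\in S,\ j\notin S,\ v\ge y_i.\tag{4}$$

**The price.** Let $X$ be the compact set of $a$-sparse $x\in[0,M]^n$ with $x_S=0$ and $f(x)<\infty$. Define

$$\Theta(p):=\max_{x\in X}\{-f(x)-p\mathbf 1^Tx\}+\sum_{i\in S}y_i\max(p-\eta_i,0).$$

This function is finite and convex. It is nonincreasing for $p\le\min_i\eta_i$ and tends to $+\infty$ as $p\to+\infty$. Let $p$ be a minimizer.

The subdifferential of the first term is the convex hull of the numbers $-\mathbf 1^Tx$, taken over the maximizers $x$. Thus $0\in\partial\Theta(p)$ yields two maximizers $x',x''$, a convex combination $x$ of them, and a vector $\mu$ with $0\le\mu\le y$ such that

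$$\mathbf 1^Tx=\mathbf 1^T\mu,\qquad\mu_i=y_i\ \text{ if }\eta_i<p,\qquad\mu_i=0\ \text{ if }\eta_i>p.\tag{5}$$

**The level.** Put $\Lambda:=\max\{g_j(v)\mid j\notin S\cup I_1(x'),\ 0\le v\le M\}\ge0$. Then $F\subseteq S\cup I_1(x')$.

If $\Lambda>0$, then $x'$ has exactly $a$ nonzeros, each with gain at least $\Lambda$. Otherwise an insertion or a swap would improve it. So in all cases the maximum in $\Theta(p)$ is at least $a\Lambda$. No coordinate of a maximizer has negative gain. By concavity,

$$g_j(x_j)\ge0\ \text{ for all }j,\qquad\sum_jg_j(x_j)\ge a\Lambda.\tag{6}$$

**Removing ties.** Suppose that $\mu_i>0$ and $x_j>y_i$ for some $i,j$. Then $\eta_i\le p$, and (4) and (6) give $0\le g_j(x_j)\le(\eta_i-p)x_j\le0$. Hence $\eta_i=p$ and $g_j(x_j)=0$. Subtract $\mu_i$ from both $x_j$ and $\mu_i$. This preserves (5), and it preserves (6) because $g_j\ge0$ on $[0,x_j]$. After at most $s$ such steps, no such pair remains. So there is $\tau>0$ with $x_j\le\tau$ for all $j$ and $y_i\ge\tau$ whenever $\mu_i>0$.

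**The new vector.** Let $y':=y-\mu+x$. Then $F\cup I_1(y')\subseteq S\cup I_1(x')\cup I_1(x'')$, which has at most $s+2a$ elements. For convex $\phi$ with $\phi(0)=0$,

$$\phi(x_j)\le x_j\frac{\phi(\tau)}\tau,\qquad\phi(y_i-\mu_i)\le\phi(y_i)-\mu_i\frac{\phi(y_i)}{y_i}\le\phi(y_i)-\mu_i\frac{\phi(\tau)}\tau\quad(i\in S).$$

Summing and using (5) and (M1), we obtain $y'\prec y$. For $i\in S$, concavity and (5) give

$$g_i(y_i')\ge(\eta_i-p)y_i'=\max\{g_i(y_i),0\}.$$

Together with (6), this shows that all gains of $y'$ are nonnegative and that $\sum_ig_i(y'_i)\ge\sum_ig_i(y_i)+a\Lambda$. Since $y'$ and $y$ have equal sums, $f(y')\le f(y)-a\Lambda$. □

### 4.2 Choice of the schedules

**Lemma 3 (Loss from moving to a candidate)** *Let Assumption 1 hold, let $n>s+23b$, and fix $M,p,\Lambda$. Suppose that $y'\in[0,M]^n$ satisfies $g_i(y_i')\ge0$ for all $i$ and $|F\cup I_1(y')|\le s+22b$. Then there are $T\in\mathcal T(f,s,b)$ and $x\prec y'$ with $I_1(x)\subseteq T$ and*

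$$f(x)\le f(y')+11b\Lambda.$$

*Proof* We keep $x_F:=y'_F$ and work on $U:=[n]\setminus F$. Let $u$ maximize $\sum_{i\in U}g_i(u_i)$ over the compact set

$$\{u\in\mathbb R^U\mid u\prec y'_U,\ \ 0\le u\le c,\ \ \|u\|_0\le s+22b-|F|\},\tag{7}$$

which contains $y'_U$. Let $S:=I_1(u)$, so that $|S|\le Jb$. We construct $T$, an injection $\pi:S\to T\setminus F$, and values $v_i\in[0,c_{\pi(i)}]$ such that

$$v\prec u_S,\qquad\sum_{i\in S}\big(g_i(u_i)-g_{\pi(i)}(v_i)\big)\le11b\Lambda.\tag{8}$$

Setting $x_{\pi(i)}:=v_i$, and $x_j:=0$ on the rest of $U$, then proves the lemma.

If $\Lambda=0$ or $|S|\le4b$, put $S_0:=S$, $t:=1$ and $v:=u_S$, and use empty schedules. Step 4 below defines $\pi$, and (8) follows from (2).

Otherwise, divide $f$, $p$ and $\Lambda$ by $\Lambda$, which changes neither capacities nor keys. So assume $\Lambda=1$. Let $S_0$ index the $4b$ largest entries of $u$, and put $t:=\min_{i\in S_0}u_i$ and $S_1:=S\setminus S_0$. For $i\in S_1$ define

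$$\beta_i:=\gamma_i(u_i)\in[0,2],\qquad k_i:=\big\lfloor J\min\{\beta_l\mid l\in S_1,\ u_l\le u_i\}\big\rfloor,\qquad h_i:=\lceil Ju_i/t\rceil.$$

As $u_i$ decreases, $k_i$ does not decrease and $h_i$ does not increase. Also $k_i\le J\beta_i$.

**Step 1: An exchange inequality.** We claim that

$$\gamma_j(w)\le\beta_i\qquad\text{for }i\in S_1,\ j\in U\setminus S,\ u_i\le w\le\min(c_j,t).\tag{9}$$

Choose $i_0\in S_0$ with $u_{i_0}=t$. Replace the entries $(u_i,0,t)$ in positions $(i,j,i_0)$ by $(0,w,t-w+u_i)$. The new vector belongs to (7). By concavity and (2), the gain of $i_0$ drops by at most $(w-u_i)/t$. Optimality of $u$ therefore gives $g_j(w)-(w-u_i)/t\le g_i(u_i)$, which is (9).

**Step 2: The first schedule.** For $k\in[2J]$, let $B_k:=\{i\in S_1\mid k_i<k\le J\beta_i\}$. If $i\in B_k$ and $j\in U\setminus S$, then

$$\operatorname{key}_i(k,J)\ge u_i>\operatorname{key}_j(k,J).$$

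The first inequality holds by definition. If the second failed, then (9) with $w=\operatorname{key}_j(k,J)$ would give $k/J\le\beta_l$ for all $l\in S_1$ with $u_l\le u_i$. This would imply $k\le k_i$.

Consequently, whenever $|B_k\setminus T|\ge b$, a $(k,J)$-batch lies in $S$. For $k=1,\dots,2J$ in turn, add $(k,J)$-batches until $|B_k\setminus T|<b$. At most $|S|/b\le J$ batches are added, so their labels form a schedule.

Let $T_1\subseteq F\cup S$ be the resulting set. Each $i\in S_1$ belongs to $\lfloor J\beta_i\rfloor-k_i$ of the sets $B_k$. Hence

$$\sum_{i\in S_1\setminus T_1}\Big(\beta_i-\frac{k_i}J\Big)\le\frac1J\Big(|S|+\sum_{k=1}^{2J}|B_k\setminus T_1|\Big)\le3b.\tag{10}$$

**Step 3: The second schedule.** Process the indices $i\in S_1$ in order of nonincreasing $u_i$. Call an index *reserved* if it lies in $S$ and its image under $\pi$ has not yet been defined. Maintain a *pool* of indices, initially empty. To process $i$, do the following.

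- While $i\notin T$ and the pool is empty, add a $(k_i,h_i)$-batch to $T$ and put its unreserved members into the pool.
- If now $i\in T$, set $\pi(i):=i$. Otherwise remove an index from the pool and call it $\pi(i)$.

The map $\pi$ is injective, and the pool is always a subset of the latest batch. Every element of $T\setminus F$ is in the pool, is reserved, or is a value of $\pi$. Thus at all times

$$|T\setminus F|\le|S|-|S_0\setminus T|+|\text{pool}|,\qquad|\text{pool}|\le b.\tag{11}$$

In particular $|T|\le s+22b$ before each batch, so all batches have $b$ elements, and there are at most $J+1$ of them. Their labels form a schedule.

Let $R:=\{i\in S_1\mid\pi(i)\ne i\}\subseteq S_1\setminus T_1$. For $i\in R$, let $(k_i',h_i')$ be the label of the batch containing $\pi(i)$, and put $w_i:=\operatorname{key}_{\pi(i)}(k_i',h_i')$. We have $k_i'\le k_i$ and $h_i'\ge h_i$, so $\operatorname{key}_i(k_i',h_i')\ge u_i$. This batch took $\pi(i)$ and left $i$ outside $T$. Therefore

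$$u_i\le w_i\le\min(c_{\pi(i)},h_i't/J),\qquad\gamma_{\pi(i)}(w_i)\ge k_i'/J.$$

A batch serves at most $b$ indices of $R$. Their labels $(k_i,h_i)$ lie between the label of that batch and the label of the next one, where $(2J,1)$ follows the last batch. Telescoping gives

$$\sum_{i\in R}(k_i-k_i')\le2Jb,\qquad\sum_{i\in R}(h_i'-h_i)\le Jb.$$

Put $\delta_i:=(w_i-u_i)/t$, so that $0\le\delta_i\le(h_i'-h_i+1)/J$. Using (10), whose terms are nonnegative, we obtain

$$\sum_{i\in R}\delta_i\le2b,\qquad\sum_{i\in R}\big(\beta_i-\gamma_{\pi(i)}(w_i)\big)\le5b.\tag{12}$$

**Step 4: The largest entries.** After the two schedules, $|T|\le s+23b-|S_0\setminus T|$. This follows from (11), and it is immediate when the schedules are empty. So line 4 of Algorithm 1 adds at least $|S_0\setminus T|$ indices.

Put $\pi(i):=i$ for every $i\in S_0$ in the final set $T$. The indices added in line 4 that lie outside $S_0$ are at least as many as the remaining $i\in S_0$. Assign them injectively. Since they were preferred to these $i$, we have $c_{\pi(i)}\ge c_i\ge u_i$ for all $i\in S_0$.

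**Step 5: The values.** For $i\in R$ with $w_i\le t/2$, put $v_i:=w_i$. For all other $i\in S_1$, put $v_i:=u_i$. By (12), the added mass $E:=\sum_{i\in S_1}(v_i-u_i)$ lies in $[0,2bt]$. For $i\in S_0$, put $v_i:=u_i-E/(4b)\ge t/2$. Every $v_i$ lies between $u_i$ and $t/2$, and the sum is unchanged. So $v\prec u_S$ by (M3).

By (2), the indices of $S_0$ contribute at most $4b$ to the sum in (8). Those of $S_1\setminus R$ contribute nothing. Let $i\in R$. If $w_i>t/2$, then concavity and (2) give

$$g_{\pi(i)}(v_i)\ge\frac{u_i}{w_i}\,g_{\pi(i)}(w_i)\ge g_{\pi(i)}(w_i)-2\delta_i.$$

If $w_i\le t/2$, the outer inequality is trivial. By the definition of $\gamma$, in both cases

$$g_i(u_i)-g_{\pi(i)}(v_i)\le\beta_i-\gamma_{\pi(i)}(w_i)+\delta_i.$$

By (12), these terms sum to at most $7b$. This proves (8). □

### 4.3 The universal list

**Theorem 1 (Universal list of supports)** *Let Assumption 1 hold and let $e\ge46$.*

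*(i) For every $y\in C_s$ with $f(y)<\infty$, there are $\mathcal L\in\mathfrak L(f,s,e)$ and $x\in\mathbb R^n$ with*

$$I_1(x)\subseteq\mathcal L,\qquad x\prec y,\qquad f(x)\le f(y).$$

*(ii) Under Assumption 2, $|\mathfrak L(f,s,e)|\le2^{O(s/e)}N^{O(1)}$, and the list can be computed in time $2^{O(s/e)}$ times a polynomial in the input length.*

*Proof* (i) Let $s':=\|y^+\|_0$. We claim that some $T\in\mathcal T(f,s',b)$ carries a vector $x'\prec y^+$ with $f(x')\le f(y^+)$. If $y^+=0$ or $n\le s'+23b$, take $x'=y^+$. Otherwise apply Lemma 2 with $a=11b$, and then Lemma 3.

In the same way, some $T'\in\mathcal T(\check f,s-s',b)$ carries $x''\prec y^-$ with $f(-x'')\le f(-y^-)$. Since $f(y)=f(y^+)+f(-y^-)$, Lemma 1 shows that $x:=x'-x''$ has the required properties.

(ii) For fixed schedules, the output of Algorithm 1 depends on $(M,p,\Lambda,t)$ only through three kinds of statements:

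$$i\in F,\qquad c_i\ge c_j,\qquad\operatorname{key}_i(k,h)\ge\operatorname{key}_j(k,h).$$

Each is a first-order formula with at most two quantified real variables $v,w$. For example, the last one says that for every $v$ admissible for $j$ there is a $w\ge v$ admissible for $i$. After clearing the denominator $t$, all these formulas involve $O(NJ)$ polynomials of degree at most three in $(M,p,\Lambda,t,v,w)$.

In fixed dimension, a cylindrical decomposition into cells on which given polynomials have constant signs has size polynomial in their number and degrees, and it is computable in polynomial time [6]. Each formula has a constant truth value on each induced cell of $\mathbb R^4$, and this value can be read off from the decomposition. So it suffices to run Algorithm 1 once for each cell and each pair of schedules. The claim follows from (3) and $J=O(s/e+1)$. □

**Corollary 1 (Global optimality)** *Under Assumption 1 and for $e\ge46$, every symmetric set $C$ and every permutation-invariant convex function $\varphi$ satisfy*

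$$\min_{\mathcal L\in\mathfrak L(f,s,e)}\ \inf\{f(x)+\varphi(x)\mid x\in C,\ I_1(x)\subseteq\mathcal L\}\ \le\ \inf_{x\in C\cap C_s}\big(f(x)+\varphi(x)\big).$$

*Proof* If $x\prec y$ and $y\in C$, then $x\in C$ and $\varphi(x)\le\varphi(y)$. Apply Theorem 1(i). □

For $\varphi=0$, the best of these convex problems yields an $e$-relaxed solution with tolerance zero whenever its infimum is attained. This is the case if $C$ is compact or $f$ is strongly convex, and so it covers (1).

*Remark 1 (Exactly $s$ nonzeros)* If $C$ is type-2 symmetric, then setting coordinates to zero preserves feasibility. Keep the $s$ coordinates of the relaxed solution with the smallest values $f_i(x_i)$. The resulting point $\tilde x\in C\cap C_s$ satisfies $f(\tilde x)\le\frac s{s+e}f^*$, that is, $f(\tilde x)-f^*\le\frac e{s+e}\,(f(0)-f^*)$.

## 5 Lower Bounds

### 5.1 A family of quadratics

Both lower bounds use the same construction. For an integer $K\ge1$ and $v\ge0$, let

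$$\psi(v):=\min\Big\{K,\ \min_{k\in[K]}\big(k-1+2^{-k}v\big)\Big\}.$$

This function is concave, its slopes lie in $[0,1/2]$, and $\psi(0)=0$. Since $2^d\ge d+1$ for all integers $d$, we have $\psi(2^k)=k$ for $k\in[K]$. The **quadratic of scale** $k\in[K]$ is

$$q_k(v):=(K+1-k)\big((2^{-k}v-1)^2-1\big)+2^{-k}v.$$

It is strongly convex, vanishes at $0$, and has a negative linear coefficient. Hence, for all $v\in\mathbb R$,

$$q_k(v)\ge q_k(|v|)\ge k-1-K+2^{-k}|v|\ge\psi(|v|)-K,\tag{13}$$

with equality throughout at $v=2^k$.

### 5.2 An unconditional lower bound

A **convex minimization oracle** for a polytope $C$ receives any closed convex function $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and returns some minimizer of $\varphi$ over $C$. One query can perform a membership test, a separation, a linear optimization, a projection, or any subproblem of Corollary 1 with closed $\varphi$. The algorithm knows $f$, and computation between queries is free.

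**Theorem 2 (Oracle complexity)** *Let $e\ge1$, $s\ge400e$, $n\ge2s$ and $J:=\lfloor s/(400e)\rfloor$. There are a strongly convex diagonal quadratic $f$ and a finite family of nonnegative symmetric polytopes, each with an oracle, having the following property. For every randomized algorithm making at most $Q$ queries, there is a member of the family on which it returns an $e$-relaxed solution with tolerance $s/50$ with probability at most*

$$(Q+1)(J+1)\exp(-J/8).$$

*The same holds with type-2 symmetric polytopes.*

*Proof* **Step 1: A code.** By Hoeffding's inequality, a Hamming ball of radius $J/4$ in $\{0,1\}^J$ has at most $2^J\exp(-J/8)$ points. A greedy choice thus gives at least $\exp(J/8)$ words at pairwise distance at least $J/4$. Keep those with the most common number of ones. This gives a set $\Sigma$ with $|\Sigma|\ge\exp(J/8)/(J+1)$. We may assume $|\Sigma|\ge2$, since otherwise the claim is trivial.

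**Step 2: The objective.** Let $K:=2J+1$, $W:=s2^K$ and $m:=\lfloor(s-1)/J\rfloor$, so that $mJ\ge s/2$. Choose $J$ disjoint blocks of $2m$ coordinates in $[n-1]$. In block $j$, give $m$ coordinates the scale $2j-1$ and $m$ coordinates the scale $2j+1$. All other coordinates in $[n-1]$ have scale $1$. With $k(i)$ the scale of $i$, put

$$f(x):=\sum_{i<n}q_{k(i)}(x_i)+(x_n/W)^2-\mathbf 1^Tx,\qquad\Phi(x):=\sum_{i=1}^n\big(|x_i|-\psi(|x_i|)\big).$$

The function $\Phi$ is convex, invariant under permutations and sign changes, and nondecreasing in each $|x_i|$. By (13) and $\psi\le K$,

$$f(x)\ge-\Phi(x)-K\|x\|_0\qquad\text{for all }x.\tag{14}$$

**Step 3: Planted points.** For $\sigma\in\Sigma$, define an $s$-sparse vector $y^\sigma$ as follows.

- In block $j$, the $m$ coordinates of scale $k=2j-1+2\sigma_j$ equal $2^k$.
- A fixed set of $s-1-mJ$ coordinates of $[n-1]$ outside the blocks equal $2$.
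- The last coordinate makes the sum equal to $W$, and so it lies in $[2^K,W]$.

The value $\Phi^*:=\Phi(y^\sigma)$ is the same for all $\sigma\in\Sigma$, because the words have equally many ones. The equality case of (13) gives

$$f(y^\sigma)\le-\Phi^*-Ks+1.\tag{15}$$

The vector $u^\sigma:=(y^\sigma)^\downarrow$ lists the last coordinate, then blocks $J,\dots,1$, and then the remaining entries. For $\sigma\ne\sigma'$, there are at least $mJ/4$ positions in which $u^\sigma$ and $u^{\sigma'}$ take values $2^k$ and $2^{k+2}$, in some order. The midpoint of these values is $\frac34\,2^{k+1}+\frac14\,2^{k+2}$, at which $\psi\ge k+\frac54$. Using convexity in the other positions, we get

$$\Phi\big(\tfrac12(u^\sigma+u^{\sigma'})\big)\le\Phi^*-mJ/16\le\Phi^*-s/32.\tag{16}$$

**Step 4: The sets.** Let $P^\sigma$ be the convex hull of the permutations of $y^\sigma$. For the type-2 statement, use signed permutations. Put

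$$C^0:=\operatorname{conv}\bigcup_{\sigma\ne\sigma'}\tfrac12(P^\sigma+P^{\sigma'}),\qquad C^\sigma:=\operatorname{conv}(C^0\cup P^\sigma).$$

The family is $\{C^\sigma\}_{\sigma\in\Sigma}$. By monotonicity of $\Phi$, (M4) and (16), the bound $\Phi\le\Phi^*-s/32$ holds at the midpoint of any vertex of $P^\sigma$ and any vertex of $P^{\sigma'}$. By convexity it holds on $C^0$.

Since $Ke+1\le s/100$, (14) and (15) give

$$f(x)\ge f(y^\sigma)+s/32-Ke-1>f(y^\sigma)+s/50\qquad\text{for }x\in C^0\cap C_{s+e}.$$

So a correct output for $C^\sigma$ must lie in $C^\sigma\setminus C^0$.

**Step 5: A convex set $Z$ disjoint from $C^0$ meets at most one $C^\sigma$.** Suppose that $Z$ contains $\alpha z+(1-\alpha)c$ and $\alpha'z'+(1-\alpha')c'$, where $z\in P^\sigma$, $z'\in P^{\sigma'}$, $\sigma\ne\sigma'$ and $c,c'\in C^0$. Then $\alpha,\alpha'>0$. Combine the two points with weights proportional to $\alpha'$ and $\alpha$. The result lies in $Z$, and it is a convex combination of $\frac12(z+z')$, $c$ and $c'$. So it lies in $C^0$, a contradiction.

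**Step 6: Counting.** Fix an oracle for $C^0$. Let the oracle for $C^\sigma$ return the same answer whenever that answer is valid. For a query $\varphi$, the answer is invalid only if $C^\sigma$ meets the convex set $\{\varphi<\min_{C^0}\varphi\}$. By Step 5, this happens for at most one $\sigma$.

Run a deterministic algorithm for at most $Q$ queries against the oracle for $C^0$. For all but $Q$ words $\sigma$, its run on $C^\sigma$ is identical. By Steps 4 and 5, the common output is correct for at most one of these words. So the algorithm succeeds on at most $Q+1$ members of the family. Averaging over $\sigma$ and over the random choices proves the theorem. □

*Remark 2 (Bounded weights)* The weights above are widely spread, but bounding them does not remove the difficulty. Drop the special last coordinate. Let block $j$ use the planted value $1+(j-1+\sigma_j)/J$, and let $s-mJ$ further coordinates use the value $1$. Give a coordinate intended for the value $\nu$ the objective $8((v/\nu-1)^2-1)-v^2$, with $\nu=1$ outside the blocks. All weights are now within a factor of $7$.

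Then (14) holds with $\Phi(x)=\|x\|^2$ and $K=8$, with equality at each $y^\sigma$. Since $\Phi(y^\sigma)$ takes at most $4J^2$ values, we can choose $\Sigma$ so that it is constant and $|\Sigma|\ge\exp(J/8)/(4J^2)$. The decrease in (16) becomes at least $s/(32J^2)$. With $J=\lfloor\sqrt{s/(512e)}\rfloor$, Steps 4–6 show that $2^{\Omega(\sqrt{s/e})}$ queries are needed for tolerance $1$.

### 5.3 Explicit polytopes

Gap-ETH [8,18] is the following hypothesis. There are $c,\gamma>0$ such that no algorithm running in time $O(2^{c\ell})$ distinguishes satisfiable 3-CNF formulas with $\ell$ clauses from those in which every assignment violates at least $\gamma\ell$ clauses.

**Theorem 3 (Computational hardness)** *Let $f$ be a strongly convex diagonal quadratic, and let $C$ be a nonnegative symmetric polytope given as a projection of an explicit rational linear system. Consider finding an $e$-relaxed solution with tolerance $1$.*

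*(i) For every fixed $\alpha\in(0,1]$, this is NP-hard with $e=\lfloor s^{1-\alpha}\rfloor$.*

*(ii) Under Gap-ETH, it cannot be done for $e=\lfloor\epsilon s\rfloor$ in time $2^{o(1/\epsilon)}$ times a polynomial in the input length.*

*Proof* Take a graph on $[J]$ whose minimum vertex cover has size $\nu$. For an integer $m\ge1$, put

$$s:=mJ,\quad n:=2s,\quad\beta:=\lceil\log_2(2n)\rceil,\quad L:=4J\beta,\quad K:=L(J+1),\quad k_j:=L(J+1-j).$$

Block $j$ has $m$ coordinates of scale $k_j$ and $m$ of scale $k_j+L$. Let $f(x):=\sum_iq_{k(i)}(x_i)$ and $\tau_j(x):=2^{-k_j}\sum_{l\ge mj}x_l^\downarrow$. Define

$$C:=\{x\in[0,2^K]^n\mid\tau_j(x)\ge1\text{ for all }j,\ \ \tau_j(x)+\tau_{j'}(x)\ge2^L\text{ for all edges }jj'\}.$$

The sum of the $l$ smallest entries of $x$ equals $\max_\theta\{l\theta-\sum_i\max(\theta-x_i,0)\}$. So $C$ is a symmetric polytope with a linear description of size polynomial in $m$ and $J$. Put $f_0:=m\sum_jk_j-Ks$.

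Given a minimum cover, use the larger scale in its blocks and the smaller scale in the others, and give each used coordinate of scale $k$ the value $2^k$. The values are nonincreasing in $j$, so this $s$-sparse vector lies in $C$. Hence $f^*\le f_0+mL\nu$.

Conversely, let $x\in C\cap C_{s+e}$. The set $V:=\{j\mid\tau_j(x)\ge2^{L-1}\}$ is a vertex cover. We have $x^\downarrow_{mj}\ge2^{k_j}\tau_j(x)/n$. This is at least $2^{k_j-\beta}$ for all $j$, and at least $2^{k_j+L-\beta}$ for $j\in V$. By (13) and monotonicity of $\psi$,

$$f(x)\ge\sum_i\psi(x_i)-K(s+e)\ge f_0+mL|V|-s\beta-Ke.$$

If $f(x)\le f^*+1$, it follows that

$$|V|\le\nu+\tfrac12+J(J+1)\,e/s.\tag{17}$$

For (i), take $m:=\lceil(4J(J+1))^{1/\alpha}\rceil$. By (17), $V$ is a minimum vertex cover.

For (ii), the standard reduction maps a formula with $\ell$ clauses to a graph with $J=3\ell$ vertices, in which $\nu-2\ell$ is the least number of violated clauses. Take $m:=J$ and $\epsilon:=\gamma/(6(J+1))$. Then (17) determines $\nu$ up to $\frac12+\gamma\ell/2$. For large $\ell$ this decides the gap problem in time $2^{o(\ell)}$. □

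## 6 Nonseparable Objectives

We now drop Assumptions 1 and 2. Write $\|x\|_D^2:=\sum_id_ix_i^2$.

**Assumption 3 (Diagonally scaled conditioning)** *The function $f$ is differentiable. We are given $D=\operatorname{diag}(d_i)\succ0$, $\kappa\ge1$ and $A\in\mathbb R^{r\times n}$ such that $G:=f-\frac12\|\cdot\|_D^2$ is convex and*

$$f(x+\xi)\le f(x)+\nabla f(x)^T\xi+\tfrac\kappa2\|\xi\|_D^2\qquad\text{for all }x\text{ and all }\xi\in\ker A.$$

This holds with $r=0$ if $D\preceq\nabla^2f\preceq\kappa D$. It holds with $\kappa=1$ if $f(x)=\frac12\|x\|_D^2+a^Tx+h(Ax)$ for a differentiable convex $h$.

### 6.1 A relaxation and its rounding

Fix an integer $b\in[s]$. A **profile** consists of an integer $s'\in\{0,\dots,s\}$ and positive numbers $t_k$ for $1\le k\le\lfloor s'/b\rfloor$. Put $\omega(t):=b\sum_k\min(t,t_k)$. Let $\mathcal K$ be the set of triples $(u,x,z)$ of vectors in $\mathbb R^n_+$ such that

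$$\begin{aligned}&u_1\ge\dots\ge u_n,\qquad u_{s'+1}=0,\qquad u_{kb}\le(1+b/s)t_k\ \text{ for all }k,\qquad x\prec u,\\&z\le\mathbf 1,\qquad\mathbf 1^Tz\le s',\qquad\sum_i\min(x_i,t_kz_i)\ge\omega(t_k)\ \text{ for all }k.\end{aligned}$$

Because $u$ is sorted, the constraint $x\prec u$ is jointly convex [13]. So $\mathcal K$ is closed and convex. We use the conventions $0/0=0$ and $v/0=+\infty$ for $v>0$.

**Lemma 4 (Rounding)** *Let Assumption 3 hold, and let $(u,x,z)\in\mathcal K$, $w\in\mathbb R^n$ and $\varsigma\in\{-1,1\}$. One linear program yields $\xi\prec u$ with*

$$\|\xi\|_0\le\kappa s'+2b+r+s'/b+2,\qquad f\big(w+\varsigma(\xi-x)\big)\le f(w)+\frac12\sum_id_i\Big(\frac{x_i^2}{z_i}-x_i^2\Big).$$

*Proof* The first $b$ entries of $u$ contribute at most $bt$ to $\sum_i\min(u_i,t)$. The entries in positions $kb+1,\dots,(k+1)b$ are at most $(1+b/s)t_k$. Since $\omega(t)\le st$,

$$\sum_i\min(u_i,t)\le bt+(1+b/s)\,\omega(t)\le\omega(t)+2bt.\tag{18}$$

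The function $t\mapsto\sum_i\min(x_i,tz_i)$ is concave and nondecreasing, and it is at least $\omega$ at $0$ and at every $t_k$. So it is at least $\omega(t)$ for all $t\ge0$.

**Step 1: Enlarging $z$.** Set $\xi_i:=0$ where $x_i=0$, and restrict $x$ and $z$ to $I_1(x)$. If $\sum_i(1-z_i)\le2b$, then $\|x\|_0\le s'+2b$, and we take $\xi:=x$. Otherwise, by continuity, there is $\tau>0$ such that

$$\hat z_i:=\max\{z_i,\min(1,x_i/\tau)\}\qquad\text{satisfies}\qquad\sum_i(\hat z_i-z_i)=2b.$$

Put $\bar z_i:=\max\{\hat z_i,\min(1,\kappa z_i)\}$ and $c_i:=x_i/\bar z_i$. Then $\sum_i\bar z_i\le\kappa s'+2b$, and $c_i\le\tau$ whenever $\bar z_i<1$.

Define $\nu_\zeta(t):=\sum_i\zeta_i\min(c_i,t)$. If $t\le\tau$ and $\hat z_i>z_i$, then $t\hat z_i\le x_i$. Hence

$$\nu_{\bar z}(t)\ge\sum_i\min(x_i,t\hat z_i)=\sum_i\min(x_i,tz_i)+2bt\ge\omega(t)+2bt\qquad(t\le\tau).\tag{19}$$

For $t\ge\tau$ we have $\nu_{\bar z}(t)=\sum_i\min(x_i,t)$.

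**Step 2: A polytope of roundings.** For a vector $\zeta$, write $\xi_i:=c_i\zeta_i$. Let $Z$ consist of all $\zeta$ with entries in $[0,1]$ such that $\zeta_i=1$ whenever $\bar z_i=1$, and

$$\sum_i\zeta_i=\sum_i\bar z_i,\qquad A\xi=Ax,\qquad\nu_\zeta(t)=\nu_{\bar z}(t)\ \text{ for }t=\tau\text{ and every }t=t_k.$$

Then $\bar z\in Z$. A vertex of $Z$ has at most $r+s'/b+2$ fractional entries and at most $\kappa s'+2b$ entries equal to one. This gives the sparsity bound at every vertex.

Next we show that $\xi\prec u$ for every $\zeta\in Z$. By concavity, $\sum_i\min(\xi_i,t)\ge\nu_\zeta(t)$.

For $t\ge\tau$, the difference $\nu_\zeta(t)-\nu_{\bar z}(t)$ equals $\mathbf 1^T\xi-\mathbf 1^Tx$, and it vanishes at $t=\tau$. So $\xi$ has the same sum as $u$, and $\nu_\zeta(t)=\sum_i\min(x_i,t)\ge\sum_i\min(u_i,t)$.

On $[0,\tau]$, the concave function $\nu_\zeta$ is at least $\omega(t)+2bt$ at the endpoints and at the breakpoints of $\omega$, by (19). So the inequality holds on the whole interval. Now (18) and (M2) give $\xi\prec u$.

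**Step 3: The objective.** Since $0\le\xi_i\le c_i$ and $A\xi=Ax$, Assumption 3 gives

$$f\big(w+\varsigma(\xi-x)\big)\le f(w)+\varsigma\nabla f(w)^T(\xi-x)+\frac\kappa2\sum_id_i\big((c_i-2x_i)\xi_i+x_i^2\big).$$

The right side is affine in $\zeta$. Choose a vertex of $Z$ that minimizes it. Its value there is at most its value at $\bar z$, which is $f(w)+\frac\kappa2\sum_id_ix_i^2(1/\bar z_i-1)$. Finally $\kappa(1/\bar z_i-1)\le1/z_i-1$, because $\bar z_i=1$ or $\bar z_i\ge\kappa z_i$. □

### 6.2 The global guarantee

**Theorem 4 (Nonseparable objectives)** *Let Assumption 3 hold, let $C\subseteq[-R,R]^n$ be symmetric, and let $\|\nabla f\|_\infty\le L$ on $C$, where $L,R>0$. For $\epsilon\in(0,1]$ and $\delta>0$, a point $x\in C$ with*

$$f(x)\le f^*+\delta,\qquad\|x\|_0\le(\kappa+\epsilon)s+2r+4/\epsilon+8$$

*can be found by solving $O(s^2)\cdot O\big(\epsilon^{-1}\log(2+LRs/\delta)\big)^{4/\epsilon}$ convex programs in $O(n)$ variables.*

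*Proof* Let $b:=\lceil\epsilon s/4\rceil$, $\theta:=\min\{1,\delta/(4LRs)\}$ and $\eta:=\theta sR$.

**The method.** Consider the grid of numbers $R(1+b/s)^{-l}$, $l=0,1,\dots$, down to the first one that is at most $\theta^2R$. Enumerate all pairs of profiles with $s_1'+s_2'\le s$ whose numbers $t_k$ lie in the grid. A pair involves at most $s/b\le4/\epsilon$ such numbers, which gives the stated count. For each pair, with associated sets $\mathcal K_1$ and $\mathcal K_2$, solve

$$\begin{aligned}\min\ \ &G(x^{(1)}-x^{(2)})+\frac12\sum_{j=1}^2\sum_{i=1}^nd_i\frac{(x_i^{(j)})^2}{z_i^{(j)}}\\\text{s.t.}\ \ &(u^{(j)},x^{(j)},z^{(j)})\in\mathcal K_j\ \ (j=1,2),\qquad u^{(1)}-\operatorname{rev}(u^{(2)})\in C,\end{aligned}\tag{20}$$

where $\operatorname{rev}$ reverses the order of the coordinates.

Take the solution with the least value. Apply Lemma 4 to the first triple, with $w=x^{(1)}-x^{(2)}$ and $\varsigma=1$, to obtain $\xi^{(1)}$. Apply it to the second, with $w=\xi^{(1)}-x^{(2)}$ and $\varsigma=-1$, to obtain $\xi^{(2)}$.

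By Lemma 1, $\xi:=\xi^{(1)}-\xi^{(2)}$ lies in $C$. It has at most $\kappa s+4b+2r+s/b+4$ nonzeros, which is within the claimed bound. Since $\|x^{(1)}-x^{(2)}\|_D^2\le\|x^{(1)}\|_D^2+\|x^{(2)}\|_D^2$, the value $f(\xi)$ is at most the value of (20).

Also compute a point $y^0\in C\cap C_s$ of least $\ell_1$-norm. By symmetry, this is a convex problem on the first $s$ coordinates. Return the better of $\xi$ and $y^0$.

**Correctness.** Let $y$ solve (P). We modify $y$ by steps that respect majorization, do not enlarge its support, and move it by at most $4\eta$ in the $\ell_1$-norm. Such a move costs at most $4L\eta\le\delta$.

If $\min(\|y^+\|_1,\|y^-\|_1)\le\eta$, scale both parts down so that each loses this smaller mass. This is allowed by (M3) and moves $y$ by at most $2\eta$. If now $\|y\|_1\le\eta$, then $\|y^0-y\|_1\le2\eta$, and so $f(y^0)\le f^*+\delta$.

Otherwise, each nonzero part of $y$ has mass above $\eta$. Replace each nonzero entry by $1-\theta$ times itself plus $\theta$ times the mean of the entries of the same sign. This moves $y$ by at most $2\theta sR=2\eta$. Afterwards, every nonzero entry has modulus in $[\theta^2R,R]$.

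Put $x^{(1)}:=y^+$ and $x^{(2)}:=y^-$. For $j=1,2$, let $u^{(j)}:=(x^{(j)})^\downarrow$ and $s'_j:=\|x^{(j)}\|_0$, and let $z^{(j)}$ be the indicator of $I_1(x^{(j)})$. Obtain the numbers $t_k$ by rounding $u^{(j)}_{kb}$ down to the grid. The entries of $u^{(j)}$ in positions $(k-1)b+1,\dots,kb$ are at least $t_k$, so the last constraint of $\mathcal K_j$ holds. The other constraints are immediate. Thus one of the programs (20) has a feasible point of value $f(y)\le f^*+\delta$. □

Theorem 2 shows that the exponential dependence on $1/\epsilon$ cannot be removed, even when $\kappa=1$ and $r=0$.

## 7 Conclusion

For diagonal quadratic objectives over sparse symmetric sets, the number of convex subproblems needed to match the global optimum with $e\ge46$ extra nonzeros is $2^{\Theta(s/e)}$, up to polynomial factors. The upper bound is attained by one list of supports that serves all symmetric sets. The lower bound holds for adaptive randomized methods with access to arbitrary convex minimization over the set. For nonseparable objectives, the required sparsity is bounded in terms of the condition number after diagonal scaling, although such a scaling does not preserve the symmetry of the constraints.

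These results classify complexity. We have not optimized the constants, and we make no claim about practical running times. They also require convexity of the objective or of its model. Two questions remain open: the exact complexity for fewer than $46$ extra nonzeros, and whether Theorem 4 holds when the curvature bounds are assumed only along sparse directions.
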